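# Bearings Can Replace Any Distances in a Generic Anchored Rigid Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each link of a formation may measure either a distance or a bearing, there are exponentially many sensor assignments to verify. We prove that for generic anchored formations it is enough to verify one. In every dimension $d\ge2$, rigidity under distances alone implies rigidity under every assignment. For $d\ge3$, the same holds for global rigidity. We then determine the directed graphs on which a generic target can be locally exponentially stabilized, without messages, while the sensors switch arbitrarily. This result concerns single integrators with memory, a common clock and common axes, under control laws that are at rest at the target.

## I. Introduction

Distributed formation control uses rigidity theory to decide whether local measurements determine a desired shape [1]. Most of this theory assumes a single type of measurement. Mixed distance and bearing constraints on undirected graphs were considered in [3], and small teams in which neighbors control different variables were analyzed in [4].

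Chen, Jayawardhana and Garcia de Marina [2] introduced heterogeneous sensing rigidity and studied how to enlarge planar mixed formations one agent at a time. Part of their motivation is that an agent may need to change sensors, for instance after a fault. They observe that certifying such changes may require an examination of every combination of edge types. We show that this enumeration is unnecessary for generic anchored formations, because the distance-only assignment is the worst one.

The closest earlier results concern either the plane or a single sensor type. Servatius and Whiteley [5] characterized planar mixed rigidity by edge counts, which imply the planar case of our first theorem when the anchors are generic. Planar mixed global rigidity is studied combinatorially in [6], [7]. In higher dimensions, the bearing-only case is understood [8], [9]. For other measurement types, the effect of dividing the nodes into two sensor classes is examined in [10]. To our knowledge, no result covers arbitrary mixtures of distances and bearings on arbitrary rigid graphs in dimension three or more.

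A bearing in space provides two numbers and a distance only one, but this count does not settle the question. The one component of relative motion that a bearing misses is exactly the component that the distance detects. The conclusion fails at special configurations, and it can fail without anchors (Section V). Moreover, we show that a single well-chosen component of each bearing already preserves rigidity.

The paper has three main results.

1. If a generic anchored formation in $\mathbb R^d$, $d\ge2$, is rigid with distances, it remains rigid when any set of distances is replaced by bearings (Theorem III.4).
2. For $d\ge3$, the same is true of global rigidity, so a change of sensors cannot create a second solution (Theorem III.7).
3. For agents with memory, a common clock and common axes, and for laws at rest at a generic target, a distance-only rank condition is necessary and sufficient for local exponential stabilization under arbitrary sensor switching (Theorem IV.2).

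The third result allows arbitrary directed cycles. It does not concern memoryless gradient laws, whose stability depends on the target and the gains even when only distances are used [11], [12].

The main new tool is an identity obtained from a reflection and two matrices that anticommute with it. It converts a motion that stretches some bearing edges into one that rotates them. Several other ingredients are borrowed. Differentiating the constraints at a generic point and pairing with a stress is in the spirit of [13]. The use of a stress kernel and a proper quadratic map on it is adapted from [14]. Averaging two equivalent configurations is classical [15], and signalling through the plant goes back at least to [16].

Section II formulates the problems. Section III proves the rigidity results, and Section IV treats control. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries and Problem Formulation

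### A. Notations

The Euclidean inner product is written $v\cdot w$. A $d\times d$ matrix acts on a stack of vectors of $\mathbb R^d$ by acting on each of them.

A property holds for *generic* points of an affine space if it holds outside the zero set of a nonzero polynomial. We use the following standard facts [17]. Projections of semialgebraic sets are semialgebraic. A semialgebraic set is a finite disjoint union of semialgebraic analytic manifolds, and if its interior is empty it lies in such a zero set. A semialgebraic surjection has a semialgebraic section, which is piecewise analytic.

### B. Graphs and configurations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ agents, where $e=(i,j)$ means that $i$ senses $j$. For $v\in(\mathbb R^d)^n$, put $v_e=v_j-v_i$.

Some agents are *anchors*, whose positions are fixed. We also allow *locked pairs*, whose relative positions are fixed. A pair in which one agent measures the distance and the other the bearing, as in [2], is locked. Define
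$$\mathcal X=\{v:\ v_i=0\text{ for anchors},\ v_i=v_j\text{ for locked pairs}\},\qquad \mathcal P=p^0+\mathcal X,$$
where $p^0$ is any configuration. The space $\mathcal X$ is invariant under all $d\times d$ matrices.

Edges for which $p_e$ is constant on $\mathcal P$ carry no information and are discarded. Then $p_e\cdot p_f\ne0$ for all edges $e,f$ and generic $p\in\mathcal P$. Indeed, this inner product is a sum of $d$ nonconstant polynomials in disjoint sets of variables.

### C. Rigid formations

An *assignment* is a set $B\subseteq\mathcal E$ of edges that measure the bearing $p_e/\|p_e\|$ in a common frame. The other edges measure $\|p_e\|$. A *flex* of $B$ at $p$ is a vector $x\in\mathcal X$ such that
$$p_e\cdot x_e=0\quad(e\notin B),\qquad x_e\in\mathbb Rp_e\quad(e\in B).$$

**Definition II.1.** The assignment $B$ is *rigid* if it has no nonzero flex at generic $p\in\mathcal P$. It is *globally rigid* if, for generic $p\in\mathcal P$, the only $q\in\mathcal P$ satisfying
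$$\|q_e\|=\|p_e\|\quad(e\notin B),\qquad q_e=t_ep_e\text{ with }t_e\ne0\quad(e\in B)$$
is $q=p$.

Allowing $t_e<0$ only strengthens global rigidity. Rigidity is a rank condition on a polynomial matrix, so it is enough to verify it at one configuration with nonzero edge vectors.

### D. Problem Formulation

- **Q1.** On which graphs is every assignment rigid?
- **Q2.** On which graphs is every assignment globally rigid?
- **Q3.** On which graphs can one distributed law stabilize the target while the assignment changes arbitrarily in time?

## III. Heterogeneous Sensing

### A. Constraint systems and stresses

The proofs use a class of constraints that is closed under the steps of an induction. A *system* consists of an assignment $B$, a partition of $B$ into *blocks* $C$, and a set $\mathcal J\subseteq\mathcal E\times\mathcal E$ containing $(e,e)$ for each $e\notin B$. Write $v_C$ for the stack of the vectors $v_e$, $e\in C$, and set
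$$D(v,w)=\Big(\tfrac12(v_e\cdot w_f+v_f\cdot w_e)\Big)_{(e,f)\in\mathcal J},\qquad L(p)=\{v\in\mathcal X:\ v_C\in\mathbb Rp_C\text{ for all }C\}.$$
The map $D$ is symmetric and bilinear, and $D(Av,w)=D(v,A^\top w)$ for every $d\times d$ matrix $A$.

A *flex* of the system at $p$ is an $x\in L(p)$ with $D(p,x)=0$. A *twin* of $p$ is a configuration $q\in\mathcal P\setminus\{p\}$ with $D(q,q)=D(p,p)$ and $q_C=t_Cp_C$, where all $t_C\ne0$. Singleton blocks and the smallest possible $\mathcal J$ give back the constraints of Section II-C.

A *stress* at $p$ is a pair $(\omega,y)$ such that the form $\Omega(v,w)=\omega\cdot D(v,w)$ satisfies
$$\Omega(p,v)=-\sum_Cy_C\cdot v_C\quad(v\in\mathcal X),\qquad y_C\cdot p_C=0 .$$
A vector $\omega$ extends to a stress exactly when $\Omega(p,\cdot)$ vanishes on $L(p)$.

Among the systems with a given property, a *minimal* one is chosen to have the fewest bearing edges, then the fewest blocks, and then the largest $\mathcal J$. Numbers $\lambda_C$ are *separated* if they are nonzero and distinct, and $C\times C'\subseteq\mathcal J$ whenever $\lambda_{C'}=-\lambda_C$.

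Consider $m\in\mathcal P$, $x\in\mathcal X$ and $\lambda=(\lambda_C)$ with
$$D(m,x)=0,\qquad x_C=\lambda_Cm_C.\tag{1}$$
Let $(\omega,y)$ satisfy, for all $v\in\mathcal X$,
$$y_C\cdot m_C=0,\qquad \Omega(m,v)=-\sum_Cy_C\cdot v_C,\qquad \Omega(x,v)=\sum_C\lambda_Cy_C\cdot v_C.\tag{2}$$
On the vector space
$$\mathcal W=\{\xi=(a,b,\alpha):\ a,b\in\mathcal X,\ b_C=\lambda_Ca_C+\alpha_Cm_C\text{ for all }C\}$$
define the symmetric bilinear form
$$\langle\xi_1,\xi_2\rangle=\Omega(a_1,b_2)+\Omega(b_1,a_2)-\sum_Cy_C\cdot(\alpha_{1,C}\,a_{2,C}+\alpha_{2,C}\,a_{1,C}).\tag{3}$$

**Lemma III.1.** For a smooth family of solutions of (1) through $(m,x,\lambda)$, the tangent vectors at this point lie in $\mathcal W$, and (3) vanishes on every pair of them.

*Proof.* The first claim is the derivative of the second equation in (1). Denote derivatives in two parameter directions by the subscripts $1,2$. Differentiating (1) twice gives
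$$\Omega(m_1,x_2)+\Omega(x_1,m_2)+\Omega(x,m_{12})+\Omega(m,x_{12})=0$$
and, on each block,
$$x_{12}=\lambda m_{12}+\lambda_1m_2+\lambda_2m_1+\lambda_{12}m.$$
By (2), the last two terms of the first equation add up to
$$\sum_Cy_C\cdot(\lambda m_{12}-x_{12})_C=-\sum_Cy_C\cdot(\lambda_1m_2+\lambda_2m_1)_C .$$
This proves the second claim. ∎

For $d\ge3$, take orthonormal vectors $f_1,f_2,f_3\in\mathbb R^d$ and put
$$E_{ij}=f_if_j^\top,\quad R=2E_{11}-I,\quad S_1=E_{12}+E_{21},\quad S_2=E_{13}+E_{31}.$$
The matrices $R,S_1,S_2$ are symmetric, $R^2=I$, and $RS_k=-S_kR$.

**Lemma III.2.** Assume (1) and (2), and let $|s\lambda_C|<1$ for all $C$. If $\xi_1,\xi_2\in\mathcal W$ satisfy
$$a_1=sRb_1+c_1S_1x,\qquad a_2=-sRb_2+c_2S_2x,\tag{4}$$
then
$$\langle\xi_1,\xi_2\rangle=c_1c_2\sum_C\lambda_C^3\left(\frac{y_C\cdot E_{23}m_C}{1+s\lambda_C}+\frac{y_C\cdot E_{32}m_C}{1-s\lambda_C}\right).\tag{5}$$
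If $\lambda$ is separated and the sum in (5) vanishes for all small $s\ne0$, then for each block $C_0$ and $K=E_{23}-E_{32}$,
$$\sum_{C:\ \lambda_C=\pm\lambda_{C_0}}y_C\cdot Km_C=0.\tag{6}$$

*Proof.* Substitute (4) into the two $\Omega$-terms of (3). The terms containing $R$ cancel. By (2), the contribution of a block to (3), with its index omitted, is then
$$y\cdot(c_1\lambda S_1b_2+c_2\lambda S_2b_1-\alpha_1a_2-\alpha_2a_1).\tag{7}$$
Put $P_\pm=(I\mp s\lambda R)^{-1}$. Solving (4) and the equations of $\mathcal W$ on this block gives
$$\begin{aligned}a_1&=P_+(c_1\lambda S_1+s\alpha_1R)m,& b_1&=P_+(c_1\lambda^2S_1+\alpha_1I)m,\\ a_2&=P_-(c_2\lambda S_2-s\alpha_2R)m,& b_2&=P_-(c_2\lambda^2S_2+\alpha_2I)m.\end{aligned}$$
Since $S_kP_\pm=P_\mp S_k$, the terms of (7) in $c_1\alpha_2$ and in $c_2\alpha_1$ cancel. The term in $\alpha_1\alpha_2$ vanishes because $(P_--P_+)R$ is a multiple of $I$ and $y\cdot m=0$. What remains is
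$$c_1c_2\lambda^3\,y\cdot(S_1P_-S_2+S_2P_+S_1)m.$$
Here $S_1P_-S_2=E_{23}/(1+s\lambda)$ and $S_2P_+S_1=E_{32}/(1-s\lambda)$, which proves (5).

If the rational function in (5) vanishes, so do its residues at $s=\mp1/\lambda_{C_0}$. Let $C'$ be the block with $\lambda_{C'}=-\lambda_{C_0}$, and read its terms as zero if there is none. The two residues give
$$y_{C_0}\cdot E_{23}m_{C_0}=y_{C'}\cdot E_{32}m_{C'},\qquad y_{C_0}\cdot E_{32}m_{C_0}=y_{C'}\cdot E_{23}m_{C'} .$$
Their difference is (6). ∎

**Lemma III.3.** Let $d\ge3$, let $p_e\cdot p_f\ne0$ for all edges $e,f$, and let $\lambda$ be separated. Fix a block $C_0$, and let $\mathcal C$ consist of the one or two blocks with $\lambda_C=\pm\lambda_{C_0}$. Suppose that
$$\sum_{C\in\mathcal C}y_C\cdot Kp_C=0$$
for every stress at $p$ and every skew-symmetric $K$. Then the assignment $B\setminus\bigcup\mathcal C$ has a nonzero flex at $p$.

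*Proof.* The stresses form the orthogonal complement of the range of the linear map
$$(w,\mu)\mapsto\big(D(p,w),\,(w_C-\mu_Cp_C)_C\big),\qquad w\in\mathcal X.$$
Hence there are $w$ and $\mu$, depending linearly on $K$, with $D(p,w)=0$ and
$$w_C=Kp_C+\mu_Cp_C\quad(C\in\mathcal C),\qquad w_C=\mu_Cp_C\quad(C\notin\mathcal C).$$
Fix $e\in C_0$. The map $K\mapsto Kp_e$ has rank $d-1\ge2$, so some $K$ has $\mu_{C_0}=0$ and $Kp_e\ne0$.

If $\mathcal C$ has a second block $C'$, take $f\in C'$. The $(e,f)$ entry of $D(p,w)=0$ gives $(\mu_{C_0}+\mu_{C'})\,p_e\cdot p_f=0$, so $\mu_{C'}=0$ too. Thus $w\ne0$ preserves, to first order, the distances on $\bigcup\mathcal C$ and outside $B$, and the remaining bearings. ∎

### B. Heterogeneous sensing rigidity

The following theorem answers Q1.

**Theorem III.4.** Let $d\ge2$, with arbitrary anchors and locked pairs. If the distance-only assignment is rigid in the generic sense of Definition II.1, then every assignment is rigid.

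*Proof.* We start with an observation valid for any system. At a generic $p$ the flex equations have locally constant rank, so each flex extends to an analytic family $(x(p),\lambda(p))$. Let $T$ be the derivative of $x$. For $v\in\mathcal X$,
$$D(v,x)+D(p,Tv)=0,\qquad (Tv)_C=\lambda_Cv_C+d\lambda_C(v)\,p_C.$$
For every stress, therefore, $\Omega(x,v)=-\Omega(p,Tv)=\sum_C\lambda_Cy_C\cdot v_C$. So (2) holds with $m=p$.

*Case $d\ge3$.* Call a system *flexible* if it has a nonzero flex at each point of some nonempty open set. Suppose that one exists, and take a minimal one. It has a block, since the distance-only assignment is rigid.

Take a nonzero analytic family of flexes. Shrink its domain so that $p_e\cdot p_f\neq0$ for all edges, and so that each relation $\lambda_C=0$ or $\lambda_C=\pm\lambda_{C'}$ holds everywhere or nowhere. The family survives each of these changes:

- if $\lambda_C=0$, turning $C$ into distance edges;
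- if $\lambda_C=\lambda_{C'}$, merging $C$ and $C'$;
- if $\lambda_C=-\lambda_{C'}$, adding $C\times C'$ to $\mathcal J$.

By minimality, $\lambda$ is separated.

Fix $p$ in the domain, a stress at $p$, and an orthonormal triple. The tangent vectors of the family $(p,x,\lambda)$ are $(v,Tv,d\lambda(v))$. For small $s$, the choices
$$v_1=(I-sRT)^{-1}S_1x,\qquad v_2=(I+sRT)^{-1}S_2x$$
give tangent vectors satisfying (4) with $c_1=c_2=1$. Lemmas III.1 and III.2 yield (6). As the triple varies, the matrices $E_{23}-E_{32}$ span all skew-symmetric matrices.

Lemma III.3 now gives a nonzero flex of a fixed assignment with fewer bearing edges, at every point of the domain. This contradicts minimality.

*Case $d=2$.* Each edge imposes one scalar equation. It suffices to show that edges whose distance equations are generically independent remain independent under any assignment.

Otherwise, restrict the graph to a minimal dependent subset of such edges, and use singleton blocks. At generic $p$ there is a stress with all $\omega_e$ and $y_e$ nonzero. For each flex $x$ of this subgraph, (2) gives
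$$\sum_{e\notin B}\omega_ex_e\cdot v_e-\sum_{e\in B}\lambda_ey_e\cdot v_e=0\qquad(v\in\mathcal X).$$
Each coefficient of $v_e$ is orthogonal to $p_e$, so it equals $c_eJp_e$, where $J$ is a quarter turn. Replacing $v$ by $Jv$ gives $\sum_ec_e\,p_e\cdot v_e=0$. The distance equations are independent, so all $c_e=0$.

Hence $x_e=0$ on every edge of the subgraph, and every mixed flex is a distance flex. The mixed equations then have rank at least that of the distance equations, contrary to their dependence. ∎

**Corollary III.5.** Let $d\ge2$, let $B$ be any assignment, and let $p\in\mathcal P$ be generic.

1. The flex space of $B$ has dimension at most that of the distance-only assignment.
2. If the distance-only assignment is rigid, there are vectors $n_e\perp p_e$ such that the equations $p_e\cdot x_e=0$ for $e\notin B$ and $n_e\cdot x_e=0$ for $e\in B$ have no nonzero solution in $\mathcal X$.

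*Proof.* Suppose that the distance flexes have dimension $k$. Add $d$ anchors in general position. Distances from all agents to them would remove every flex, so some $k$ of these distances already do. By Theorem III.4, $B$ together with these $k$ equations is rigid. This proves the first claim.

For the second, choose $\dim\mathcal X$ edges with independent distance equations. Under $B$, each edge supplies a linear space of equations. By the first claim applied to subgraphs, any $k$ of these spaces span dimension at least $k$. Rado's theorem [18] states that under this condition one can choose linearly independent representatives, one from each space. ∎

We next turn to formations without anchors. Following [2], such a formation is *infinitesimally heterogeneous sensing rigid* if translations are its only infinitesimal motions.

**Corollary III.6.** Suppose that $n\ge d+1$, that the edges and locked pairs form a generically distance-rigid graph in $\mathbb R^d$, and that the locked pairs contain a forest with $d-1$ edges. At generic configurations, every assignment is then infinitesimally heterogeneous sensing rigid.

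In particular, for $d\in\{2,3\}$ and two-way sensing on a generically distance-rigid graph with $n\ge d+1$, this holds for every division into distance agents and bearing agents in which both types occur.

*Proof.* Anchor agent $1$ and take $p^0$ generic. A distance flex has the form $x_i=K(p_i-p_1)$ with $K$ skew-symmetric. It annihilates $d-1$ independent vectors, so $K=0$. Theorem III.4 gives a configuration at which the mixed rank is full, and the rank is therefore full generically.

In the two-way case, each pair of neighbors of different types is locked. Rigidity forces at least $d-1$ such pairs, and one or two pairs always form a forest. ∎

### C. Heterogeneous sensing global rigidity

We now answer Q2. The midpoint of two twins has a flex, but it is not a generic configuration, so the preceding argument does not apply directly. We will use twins near a fold of the measurement map, where a dimension count takes the place of the operator $T$.

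**Theorem III.7.** Let $d\ge3$, with arbitrary anchors and locked pairs. If the distance-only assignment is globally rigid in the generic sense of Definition II.1, then every assignment is globally rigid.

*Proof.* By the constant rank theorem, the distance-only assignment is rigid. By Theorem III.4, so is every assignment.

Call a system *ambiguous* if the semialgebraic set of configurations with a twin has nonempty interior. If the theorem fails, there is a minimal ambiguous system, and it has a block. Choose a set $\mathcal O\subseteq\mathcal P$, the complement of the zeros of a nonzero polynomial, on which the following hold.

- **(O1)** No assignment has a nonzero flex, and $p_e\cdot p_f\ne0$ for all edges.
- **(O2)** The space $L(p)$ and the space of stresses have analytic bases. The largest rank $r$ of $\Omega$ on $L(p)$, over all stresses, is independent of $p$.
- **(O3)** Each twin of $p$ extends to an analytic family of twins of the nearby configurations. Each relation $t_C=\pm1$, $t_C=t_{C'}$ or $t_Ct_{C'}=1$ that holds at $p$ persists in this family.

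For (O2), take bases that are rational in $p$. For (O3), partition the set of triples $(p,q,t)$ into finitely many semialgebraic analytic manifolds compatible with these relations. By Sard's theorem, generic $p$ is a regular value of each of their projections to $\mathcal P$, so local sections exist.

*Step 1: a twin gives a solution of (1) and (2).* Let $q$ be a twin of $p\in\mathcal O$, and write $L=L(p)$. By (O3) and minimality, the $t_C$ differ from $\pm1$ and from each other, and $t_Ct_{C'}=1$ implies $C\times C'\subseteq\mathcal J$. Otherwise one of the three changes listed in the proof of Theorem III.4 would preserve ambiguity. Therefore
$$m=\frac{p+q}2,\qquad x=\frac{q-p}2,\qquad \lambda_C=\frac{t_C-1}{t_C+1}$$
satisfy (1). The numbers $\lambda_C$ are separated and differ from $\pm1$, and $L(m)=L$.

Let $U$ be the derivative of $q$ with respect to $p$. Then
$$D(q,Uv)=D(p,v),\qquad (Uv)_C=t_Cv_C+dt_C(v)\,p_C.$$
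A vector in $\ker U$ would be a flex, so $U$ is invertible. It follows that every stress $(\omega,y^0)$ at $p$ satisfies
$$\Omega(q,v)=-\sum_Ct_C^{-1}y^0_C\cdot v_C\qquad(v\in\mathcal X).$$
Taking the half sum and half difference with the stress equation at $p$ shows that (2) holds with $y_C=y^0_C/(1+\lambda_C)$. In particular, the kernel
$$N=\{v\in L:\ \Omega(v,w)=0\text{ for all }w\in L\}$$
contains $x\ne0$.

*Step 2: for a stress of rank $r$ at $p\in\mathcal O$,*
$$D(N,N)\subseteq D(p,N).\tag{8}$$
Let $\nu$ be orthogonal to $D(p,N)$. The functional $\nu\cdot D(p,\cdot)$ on $L$ vanishes on $N$, so it equals $-\Omega(v,\cdot)$ for some $v\in L$.

For small $\tau$ we have $L(p+\tau v)=L$, and $D(p+\tau v,\cdot)$ is injective on $L$. The linear equations $\omega(\tau)\cdot D(p+\tau v,L)=0$ thus have constant rank, and $\nu$ solves their first derivative at $\tau=0$. They consequently have an analytic solution with $\omega(0)=\omega$ and $\omega'(0)=\nu$.

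By (O2), the form $\omega(\tau)\cdot D$ on $L$ has rank at most $r$, with equality at $\tau=0$. Its derivative must then vanish on $N\times N$. Hence $\nu\cdot D(N,N)=0$, which proves (8).

*Step 3: choice of a twin near a fold.* We claim that there are $p\in\mathcal O$, a twin of $p$, and a nonempty open set of stresses at $p$, all of rank $r$, for which
$$D(m,N)+\mathbb R\,D(x,x)=D(p,N).\tag{9}$$

Start with any $p\in\mathcal O$ having a twin, and a stress of rank $r$. Then $k=\dim N\ge1$. By (8), the map $Q(z)=D(z,z)$ sends $p+N$ into the $k$-dimensional affine space $Q(p)+D(p,N)$. It is a local diffeomorphism at $p$.

The function $\sum_{e\notin B}\|z_e\|^2$ is linear in $Q(z)$. It tends to infinity at infinity in $p+N$, because a vector of $N$ that vanishes on all distance edges is a flex of $B$. So $Q$ is proper and its image lies in a half-space.

The image is thus closed and semialgebraic, with nonempty interior and nonempty complement. Its boundary separates the target space and has dimension $k-1$. An analytic section over a piece of this boundary gives a hypersurface $\mathcal H\subset p+N$ on which $Q$ is an immersion. Every $m\in\mathcal H$ is a critical point, so $D(m,\cdot)$ has rank exactly $k-1$ on $N$. Locally its kernel is spanned by an analytic vector $x(m)$ transverse to $\mathcal H$.

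Suppose that $D(x,x)\in D(m,N)$ throughout $\mathcal H$. Differentiating $D(m,x)=0$ shows that $D(v,x)\in D(m,N)$ for $v$ tangent to $\mathcal H$. By transversality, $D(N,x)\subseteq D(m,N)$, so all points $m+sx$ are critical. These points fill an open subset of $p+N$. This is impossible, since the Jacobian determinant of $Q$ is a nonzero polynomial.

Hence $D(x,x)\notin D(m,N)$ on an open part of $\mathcal H$. The maps $(m,s)\mapsto m\pm sx$ are local diffeomorphisms at $s=0$, and $\mathcal O$ is dense in $p+N$. After rescaling $x$, we can therefore choose such an $m$ with both $m-x$ and $m+x$ in $\mathcal O$. These points are twins.

Rename $m-x$ as $p$. The spaces $L$, $N$ and $D(p,N)$ are unchanged, $\omega$ still extends to a stress, and (9) holds.

Nearby stresses also have rank $r$. Their kernels vary continuously and contain $x$ by Step 1. For these stresses, the left side of (9) lies in the right side by (8), and it still has dimension at least $k$. The claim follows.

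*Step 4: a bound on the rank of (3).* Fix the twin and one of the stresses from Step 3. Let $\mathcal T\subseteq\mathcal W$ be the tangent space of the family $(m,x,\lambda)$ from Step 1. For a $d\times d$ matrix $A$, put
$$\mathcal I(A)=\{(a,b,\alpha)\in\mathcal W:\ a=Ab\}.$$
For small $s$ and for $s=1$, the space $\mathcal I(sI)$ consists of the vectors
$$\xi_s(b)=\big(sb,\ b,\ ((1-s\lambda_C)\zeta_C)_C\big),\qquad b\in L,\quad b_C=\zeta_Cm_C.$$
The family is parametrized by $p=m-x$, so $a-b$ maps $\mathcal T$ isomorphically onto $\mathcal X$. Hence $\mathcal W=\mathcal T\oplus\mathcal I(I)$.

Extend the stress and $b\in L$ analytically to nearby $p$. Then $\Omega(m+sx,b)=0$ identically. Differentiate along $\xi'=(a',b',\alpha')\in\mathcal T$, and denote this derivative by a dot. Using (2) and $\dot b_C=\zeta_Ca'_C+\dot\zeta_Cm_C$, we obtain
$$\Omega(a'+sb',b)-\sum_C(1-s\lambda_C)\zeta_C\,y_C\cdot a'_C=-\dot\omega\cdot D(m+sx,b).$$
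The left side is $\langle\xi_s(b),\xi'\rangle$. Also, (3) gives $\langle\xi_s(b),\xi_1(b'')\rangle=(1+s)\Omega(b,b'')$ for $b''\in L$.

Define the linear map $\Theta$ with values in $\mathcal T^*$ by $\Theta(c)(\xi')=-\dot\omega\cdot c$. Under the identification $\mathcal W^*=\mathcal T^*\oplus L^*$, we have shown that
$$\langle\xi_s(b),\cdot\rangle=\big(\Theta D(m+sx,b),\ (1+s)\,\Omega(b,\cdot)\big).\tag{10}$$

Put $\rho=r+\dim\Theta D(p,N)$. Let $\overline{\mathcal W}$ be the quotient of $\mathcal W$ by the kernel of the form (3). By (8) and (10), the image of $\mathcal I(I)$ in $\overline{\mathcal W}$ has dimension at most $\rho$. By Lemma III.1, the form vanishes on the image of $\mathcal T$, which therefore has dimension at most $\frac12\dim\overline{\mathcal W}$. The two images span the quotient, so
$$\dim\overline{\mathcal W}\le2\rho.\tag{11}$$

*Step 5: passage to a reflection.* We have $\dim\mathcal W=\dim\mathcal X+\dim L$ and $\mathcal I(0)\cong L$. Thus $\xi\mapsto a$ maps $\mathcal W$ onto $\mathcal X$, and so does $\xi\mapsto a-Ab$ for small $A$.

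We can therefore identify $\mathcal I(A)$ with $L$ analytically in $A$, using $\xi_0$ at $A=0$. Let $\Phi(A):L\to\mathcal W^*$ be the map induced by (3). Its rank is the dimension of the image of $\mathcal I(A)$ in $\overline{\mathcal W}$.

By (10), $\Phi(0)x=0$. Let $\ell(A)$ be the class of $\frac{d}{ds}\Phi(sA)x\big|_{s=0}$ modulo $\Phi(0)L$. This class is linear in $A$ and independent of the analytic identification. By (10), $\ell(I)$ is represented by $(\Theta D(x,x),0)$.

By (9), the span of this vector and $\Phi(0)L$ contains $\Theta D(p,N)\oplus0$. Its projection to $L^*$ has dimension $r$, so the span has dimension at least $\rho$. There are two cases.

- If $\ell(I)=0$, then $\operatorname{rank}\Phi(0)\ge\rho$.
- If $\ell(I)\ne0$, then $\operatorname{rank}\Phi(0)\ge\rho-1$. The matrices $2f_if_i^\top-I$ of an orthonormal basis add up to $(2-d)I$. Hence $\ell(R)\ne0$ for some unit vector $f_1$, and by analyticity for a dense set of them. For these, $\Phi(\pm sR)$ has larger rank than $\Phi(0)$ when $s\ne0$ is small.

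In both cases, for a dense set of $f_1$ and all sufficiently small $s\ne0$, the images of $\mathcal I(sR)$ and $\mathcal I(-sR)$ have dimension at least $\rho$. They are orthogonal by (5) with $c_1=c_2=0$. By (11), each is the orthogonal complement of the other in $\overline{\mathcal W}$.

By surjectivity, choose $\xi_1,\xi_2$ satisfying (4) with $c_1=c_2=1$. Formula (5) with $c_2=0$ shows that $\xi_1$ is orthogonal to $\mathcal I(-sR)$. Its class therefore lies in the image of $\mathcal I(sR)$. Formula (5) with $c_1=0$ shows that $\xi_2$ is orthogonal to that image. Thus $\langle\xi_1,\xi_2\rangle=0$, and Lemma III.2 gives (6).

By continuity, (6) holds for all orthonormal triples, and hence for all skew-symmetric $K$. It is linear in the stress and holds on an open set of stresses, so it holds for all of them. Finally,
$$y_C\cdot Km_C=\frac{y^0_C\cdot Kp_C}{1-\lambda_C^2},$$
and the denominator is the same for the blocks occurring in (6). Lemma III.3 gives a nonzero flex of some assignment at $p$, contrary to (O1). ∎

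**Remark III.8.** A planar version follows from the literature. Suppose that there are at least three anchors, $n\ge4$, no pair is locked, and all positions are generic. Suppose also that the underlying simple graph, with all anchor pairs added, is generically globally distance-rigid. It is then 3-connected and redundantly rigid [19].

Give each anchor pair both edge types and assign the other edges arbitrarily. By Theorem III.4, the mixed graph is redundantly rigid. We use the count of [7, Section 2.2]. If its rigidity matroid had several components, each of their vertex sets $V_k$ would share at least three vertices with the others. This would give $2n-2\ge\sum_k(2|V_k|-3)\ge2n$.

The matroid is therefore connected. By [6, Theorem 7.2], a generic 3-connected mixed framework with a connected rigidity matroid is determined up to translation and a half turn. The anchors exclude both.

## IV. Heterogeneous Sensing Formation Control and Merging

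In this section no pair is locked in advance, and the target $p^*$ is generic in $(\mathbb R^d)^n$. The anchors stay at their target positions and have no outgoing edges. The other agents, called *followers*, obey $\dot p_i=u_i$.

At time $t$, the edges in a set $B(t)$ report bearings to their tails, and the others report distances only. The signal $B(\cdot)$ is arbitrary, with no dwell time. An agent knows the current type of its own edges only.

The agents share a clock and coordinate axes, and they know the graph and the target. A *distributed law* computes $u_i(t)$ deterministically from the measurement history of agent $i$. We require unique closed-loop solutions near the target for each group of agents that senses only its own members. We also require the law to be *at rest at the target*: $u_i=0$ as long as all measurements of agent $i$ have had their desired values. This excludes permanent probing motions.

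**Definition IV.1.** A strongly connected component $F$ of followers is *supported* if the edges with tails in $F$ form a rigid distance-only assignment when all agents outside $F$ are treated as anchors at generic positions.

This is checked by one rank computation at a generic configuration. The next theorem answers Q3.

**Theorem IV.2.** Let $d\ge2$ and let $p^*$ be generic. In the model above, the following are equivalent.

1. Some distributed law makes $p^*$ locally attractive when $B(t)\equiv\emptyset$.
2. Every strongly connected component of followers is supported.
3. There are a distributed law and constants $M,\kappa,\delta>0$ such that, for every signal $B(\cdot)$ and whenever $\|p(0)-p^*\|<\delta$,
$$\|p(t)-p^*\|\le Me^{-\kappa t}\|p(0)-p^*\|\qquad(t\ge0).$$

*Proof.* Clearly 3 implies 1.

Suppose that $F$ is not supported. By the constant rank theorem, there are configurations $q\ne p^*$ arbitrarily near $p^*$ that differ from it only on $F$ and preserve all distances measured in $F$. An agent outside $F$ that is reachable from $F$ senses no member of $F$. Starting from $q$, all agents reachable from $F$ therefore see their desired measurements and remain at rest. Hence 1 implies 2.

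Now assume 2, and put $x=p-p^*$, $g_e=p_e/\|p_e\|$ and $g_e^*=p_e^*/\|p_e^*\|$. The tail of $e$ can compute the error $\varepsilon_e$ given by
$$\begin{aligned}\varepsilon_e&=(\|p_e\|-\|p_e^*\|)\,g_e^*,&\Pi_e&=g_e^*g_e^{*\top}&&\text{in distance mode},\\ \varepsilon_e&=\|p_e^*\|\,\Pi_eg_e,&\Pi_e&=I-g_e^*g_e^{*\top}&&\text{in bearing mode}.\end{aligned}$$
In either mode,
$$\varepsilon_e=\Pi_ex_e+O(\|x\|^2).\tag{12}$$

*Passing a number along an edge.* For $e=(i,j)$, fix a vector $h_e$ that is neither parallel nor orthogonal to $g_e^*$. Suppose that follower $j$ holds a number $c=O(\|x\|)$. While everyone else waits, it visits the offsets $0$, $ch_e$ and $2ch_e$ from its current position, and then returns.

Agent $i$ records the errors $\varepsilon_e^{(0)},\varepsilon_e^{(1)},\varepsilon_e^{(2)}$ at the three stops. Two of these samples, with indices $k<l$, use the same sensor type. With the corresponding $\Pi_e$, (12) gives
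$$\frac{h_e\cdot(\varepsilon_e^{(l)}-\varepsilon_e^{(k)})}{(l-k)\,h_e\cdot\Pi_eh_e}=c+O(\|x\|^2),$$
uniformly in the switching signal.

*One round.* Divide time into rounds of fixed length, each following the same schedule.

1. Every follower samples and stores the errors of its edges.
2. For each edge $e=(i,j)$ inside a component, the entries of $\varepsilon_e$ are relayed from $i$ to $j$, one transmission at a time. They travel backwards along a directed path from $j$ to $i$, which exists by strong connectivity.
3. Each follower $j$, lying in a component $F$, uses its stored and received values to move by
$$\gamma\Big(\sum_{e=(j,l)}\varepsilon_e-\sum_{e=(i,j),\ i\in F}\varepsilon_e\Big),\qquad \gamma=\frac1{2|\mathcal E|}.$$

This law is at rest at the target. The number of transmissions per round is fixed. If $x$ and $B$ are the error and the assignment at the start of a round, the error stays $O(\|x\|)$ during the round and ends at
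$$x^+=(I-\gamma H_B)x+O(\|x\|^2),\tag{13}$$
with constants independent of the switching.

*Contraction.* In a topological order of the components, $H_B$ is block triangular. Its diagonal block on $F$ is the symmetric matrix of the quadratic form
$$\sum_{e=(i,j),\ i\in F}\|\Pi_ex_e\|^2,\qquad x\text{ vanishing outside }F.$$
By Theorem III.4 and the genericity of $p^*$, this form is positive definite for every $B$. It is also at most $2|\mathcal E|\,\|x\|^2$.

There are finitely many assignments, so all diagonal blocks of all matrices $I-\gamma H_B$ have norm at most some $\theta<1$. Take a weighted sum of the Euclidean norms of the components, with weights decreasing sufficiently fast from sensed to sensing components. In this norm the off-diagonal blocks contribute less than $(1-\theta)/2$. Thus (13) contracts the error by a uniform factor near $x=0$. Together with the bound during a round, this proves 3. ∎

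Theorem IV.2 also gives an exact merging criterion in this model. Any number of agents may join at once, unilaterally or through new cycles. The enlarged generic formation can be locally stabilized under arbitrary switching precisely when its components are supported. Under unilateral merging, only the new components need to be checked.

## V. Examples

### A. Formations that tolerate every assignment

In $\mathbb R^3$, take anchors $1,2,3$ and followers with the sensing relations
$$4\to\{1,2,5\},\qquad 5\to\{2,3,6\},\qquad 6\to\{3,1,4\}.$$
Each follower senses only two anchors, so none can be attached first by distances alone. Together with the anchor triangle, the graph is an octahedron, which is generically rigid [20]. Hence all $2^9$ assignments are rigid, and a generic target can be locally stabilized under arbitrary switching among them.

Every $d(d+1)$-connected graph is generically globally distance-rigid in $\mathbb R^d$ [21]. By Theorem III.7, a generic 12-connected network in $\mathbb R^3$ with four anchors is therefore uniquely determined, whichever links measure distances and whichever measure bearings.

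### B. Role of the assumptions

Genericity cannot be omitted. In the plane, let a follower see two anchors at a right angle. The two distance equations are independent. One distance and one bearing, however, impose the same linearized equation.

Distance rigidity up to rigid motions is also insufficient without anchors or locked pairs. Take any nondegenerate tetrahedron, with its circumcenter at the origin. Let the edges $12$ and $34$ measure bearings and the other four edges measure distances. Then
$$x=(p_1,\ p_2,\ -p_3,\ -p_4)$$
is a flex, since $(p_j-p_i)\cdot(p_j+p_i)=0$. It lengthens one bearing edge and shortens the other, so it changes the shape. The opposite rates $\pm\lambda$ treated in Section III thus do occur.

## VI. Conclusions

For generic anchored formations, the distance-only assignment certifies rigidity of all distance and bearing assignments in every dimension $d\ge2$, and it certifies global rigidity for $d\ge3$. Applied to strongly connected components, the same rigidity test decides local stabilizability under arbitrary sensor switching, for laws at rest at the target that may use memory, a common clock and common axes. It remains open which graphs admit memoryless laws with this tolerance.
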